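# A Short Convergence Proof for the Gossip-based Gauss-Newton Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gossip-based Gauss-Newton (GGN) algorithm of Li and Scaglione solves non-linear least squares problems over a network. Their convergence result has two parts: the gossiped step differs from the exact step by an amount exponentially small in the number of exchanges, and iterates with such an error approach a small ball around a stationary point. We give a short, self-contained proof of both parts with the original constants. The main observation is that the gossiped normal equations and the exact ones lie in a single ball on which solving a linear system is a Lipschitz operation. One estimate then controls both the step error and the disagreement among agents. The proof also yields a perturbation bound four times smaller and an explicit linear rate.

## I. Introduction

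The Gauss-Newton method minimizes a sum of squares by repeatedly solving the normal equations of a linearized problem. When the residuals are spread over a network, these equations are sums of local terms and can be approximated by gossiping. This is the principle of the GGN algorithm of Li and Scaglione [1]. Their main result consists of a convergence theorem for steps with error at most $\kappa$ [1, Theorem 1] and an explicit value of $\kappa$ [1, Theorem 2]. The second part carries most of the difficulty. The agents never average their iterates, so they drift apart and linearize at different points.

The closest earlier work is the proof in [1] itself, and we know of no other. It expands three perturbed inverses in matrix series: the gossiped Hessian around the network average, the average around the exact Hessian, and the gossiped Hessian around the exact one. The first two expansions serve an induction on the disagreement, and the third serves a separate estimate of the step error. That proof also imports a perturbation bound for pseudo-inverses [2, Lemma 1], a bound on products of stochastic matrices [3, Proposition 1], and a stability criterion for discrete dynamical systems. The result is applied to power systems in [4], and a diffusion variant is analyzed with similar tools in [5]. Inexact centralized Gauss-Newton methods are studied in [6], and summable gossip errors are used for a convex first-order method in [7].

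In this paper we treat the matrix and the right-hand side of the normal equations as one point in a normed space. After gossiping, the points held by all agents lie in a small ball around the exact point of any given agent, and the solution map is Lipschitz on that ball. Comparing two gossiped points bounds the growth of the disagreement. Comparing a gossiped point with the center bounds the step error. A single induction therefore gives both bounds, without series and without inverting the network average. None of the three imported results is assumed. The argument also avoids a reversed inequality in the derivation of $\kappa$ in [1] (see Section IV-B).

The individual tools are classical. The quadratic error recursion and the idea of accumulating the disagreement over the updates come from [1]. Lemma 1 is the Doeblin contraction argument familiar from consensus theory [3], [8]. Lemma 2 uses stationarity as in the local analysis of Dennis and Schnabel [9, Section 10.2]. Lemma 3 rests on the standard identity for perturbed linear systems [10, Chapter 7]. Our contribution is the reduction of the GGN analysis to these three elementary facts.

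**Synopsis:** Sections II and III describe the problem and the algorithm. Section IV states the theorems and shows that they contain those of [1]. Section V illustrates the role of the hypotheses. The appendices give all proofs.

**Notation:** Vectors carry the Euclidean norm and matrices the spectral norm. For a family $z=(z_1,\dots,z_I)$ in a normed space, $\operatorname{diam}z=\max_{i,j}\|z_i-z_j\|$. The Euclidean projection onto a closed convex set $\mathbb X$ is $P_{\mathbb X}$; it is non-expansive.

## II. Problem Statement

The task is to minimize $\|g(x)\|^2$ over a compact convex set $\mathbb X\subset\mathbb R^N$. The map $g:\mathbb R^N\to\mathbb R^M$ is continuously differentiable, with Jacobian $G$.

**Assumption 1.** There are constants $\epsilon_{\max}$, $\omega>0$ and $0<\sigma_{\min}\le\sigma_{\max}$ such that, for all $x,x'\in\mathbb X$:

1. $\|g(x)\|\le\epsilon_{\max}$;
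2. the eigenvalues of $G^T(x)G(x)$ lie in $[\sigma_{\min}^2,\sigma_{\max}^2]$;
3. $\|G(x)-G(x')\|\le\omega\|x-x'\|$.

### A. Centralized Gauss-Newton Step

The exact step at $x$ is
$$d(x)=[G^T(x)G(x)]^{-1}G^T(x)g(x).$$
We fix any $x^\star\in\mathbb X$ with $G^T(x^\star)g(x^\star)=0$ and put $\epsilon_{\min}=\|g(x^\star)\|$.

### B. Distributed Formulation

The entries of $g$ are divided into blocks $g_1,\dots,g_I$ held by $I\ge2$ agents, and $G_i$ is the Jacobian of $g_i$. A *system* is a pair $Z=(H,h)\in\mathbb R^{N\times N}\times\mathbb R^N$. Its norm and, for invertible $H$, its solution are
$$\|Z\|=\max\{\|H\|,\|h\|\},\qquad S(Z)=H^{-1}h.$$
The local and exact systems at $x$ are
$$F_i(x)=\big(G_i^T(x)G_i(x),\;G_i^T(x)g_i(x)\big),\qquad F(x)=\frac1I\sum_{i=1}^I F_i(x).$$
Thus $F=(G^TG/I,\;G^Tg/I)$ and $d(x)=S(F(x))$.

Let $\nu$ be any constant such that
$$\|F_i(x)-F_i(x')\|\le\nu\|x-x'\|\qquad\text{for all } i \text{ and all } x,x'\in\mathbb X. \tag{1}$$
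This covers the constant $\nu=\max\{\nu_\delta,\nu_\Delta\}$ of [1], where $\nu_\delta$ and $\nu_\Delta$ are Lipschitz constants for the two components of $F_i$. Under Assumption 1, one valid choice is $\nu=\max\{2\omega\sigma_{\max},\ \omega\epsilon_{\max}+\sigma_{\max}^2\}$.

## III. The GGN Algorithm

### A. Local Update Model

Fix a step-size $\alpha\in(0,1]$ and initial points $x_i^0\in\mathbb X$. At update $k\ge0$, the agents form their local systems and perform $\ell_k$ gossip exchanges:
$$Z_i^k(0)=F_i(x_i^k),\qquad Z_i^k(\ell)=\sum_{j=1}^I W^k_{ij}(\ell)\,Z_j^k(\ell-1),\quad 1\le\ell\le\ell_k. \tag{2}$$
Each agent then solves the system it holds and moves:
$$\hat d_i^k=S\big(Z_i^k(\ell_k)\big),\qquad x_i^{k+1}=P_{\mathbb X}\big[x_i^k-\alpha\hat d_i^k\big]. \tag{3}$$
In the notation of [1], $\hat d_i^k$ is $\mathbf d_i^k(\ell_k)$ and $d(x_i^k)$ is $\mathbf d_i^k$.

### B. Network Gossiping Model

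At each exchange, some set of undirected links is active.

**Assumption 2.** There is an integer $L\ge1$ such that, for each $k$, some connected graph on the agents has every edge active at least once in any $L$ consecutive exchanges.

**Assumption 3.** Each matrix $W^k(\ell)$ is doubly stochastic. For a fixed $\eta\in(0,1)$, we have $W_{ij}^k(\ell)\ge\eta$ whenever $i=j$ or the link $\{i,j\}$ is active.

The weights in [1] are also symmetric, which we do not need. Put
$$L_0=(I-1)L,\qquad \lambda=(1-\eta^{L_0})^{1/L_0}\in(0,1).$$

**Lemma 1.** *Under Assumptions 2 and 3, the exchanges (2) preserve the average of the systems, and*
$$\operatorname{diam}Z^k(\ell)\le\frac{\lambda^{\ell+1}}{1-\eta^{L_0}}\operatorname{diam}Z^k(0).$$

*Proof:* See Appendix A.

## IV. Convergence Analysis

### A. Perturbed Recursion Analysis

We begin with the effect of one exact step of unit length.

**Lemma 2.** *Under Assumption 1, every $x\in\mathbb X$ satisfies*
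$$\|x-x^\star-d(x)\|\le\frac{\omega}{2\sigma_{\min}}\|x-x^\star\|^2+\frac{\omega\epsilon_{\min}}{\sigma_{\min}^2}\|x-x^\star\|.$$

*Proof:* See Appendix B.

Let $T_1=\alpha\omega/(2\sigma_{\min})$, and let $T_2$ and $\kappa$ be any numbers with
$$T_2\ge1-\alpha+\frac{\alpha\omega\epsilon_{\min}}{\sigma_{\min}^2},\qquad 0<\kappa<\frac{(1-T_2)^2}{4\alpha T_1}. \tag{4}$$
Define
$$\rho_{\min}=\frac{1-T_2-\sqrt{(1-T_2)^2-4\alpha T_1\kappa}}{2T_1},\qquad 
\rho_{\max}=\frac{1-T_2+\sqrt{(1-T_2)^2-4\alpha T_1\kappa}}{2T_1}.$$

**Theorem 1** (Convergence under bounded step errors). *Let Assumption 1 and (4) hold. Suppose that $\|\hat d_i^k-d(x_i^k)\|\le\kappa$ for all $k$, and that $r_0=\|x_i^0-x^\star\|<\rho_{\max}$. Then $\theta=1-T_1(\rho_{\max}-r_0)$ lies in $(0,1)$, and*
$$\|x_i^k-x^\star\|\le\rho_{\min}+\theta^k\max\{r_0-\rho_{\min},0\}\qquad(k\ge0). \tag{5}$$
*In particular, $\limsup_{k\to\infty}\|x_i^k-x^\star\|\le\rho_{\min}$.*

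*Proof:* See Appendix C.

Theorem 1 of [1] is the case
$$T_2=(1-\alpha)\frac{\sigma_{\max}}{\sigma_{\min}}+\frac{\sqrt2\,\alpha\omega\epsilon_{\min}}{\sigma_{\min}^2},$$
which satisfies the first inequality in (4). Its two further conditions on $\alpha$ and $\omega\epsilon_{\min}$ amount to $T_2<3$ and are not needed. In both versions, an admissible starting point exists only if $T_2<1$. For the value used in [1], this forces $\alpha>1-\sigma_{\min}/\sigma_{\max}$. For the smallest value allowed by (4), the two radii are the same for every $\alpha\in(0,1]$.

### B. Perturbation Analysis of $\kappa$

We keep the constants of [1]:
$$C=2I\sigma_{\max}\sqrt{I(\epsilon_{\max}^2+N\sigma_{\max}^2)}\;\frac{1+\eta^{-L_0}}{1-\eta^{L_0}},$$
$$C_1=2\Big(1+\frac{\sigma_{\max}\epsilon_{\max}}{\sigma_{\min}^2}\Big),\qquad C_2=\frac{I}{\sigma_{\min}^2},$$
$$\ell_{\min}=\min_k\ell_k,\qquad \lambda_\infty=\sum_{k\ge0}\lambda^{\ell_k-\ell_{\min}},\qquad D=CC_2(1+\nu\lambda_\infty C_1C_2).$$

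The next lemma replaces all the series expansions.

**Lemma 3.** *Let Assumption 1 hold and let $x\in\mathbb X$. The solution map $S$ is defined and $2C_1C_2$-Lipschitz on the ball*
$$\mathcal B(x)=\Big\{Z:\ \|Z-F(x)\|\le\frac1{2C_2}\Big\}.$$

*Proof:* See Appendix D.

The following condition keeps the gossiped systems inside this ball.

**Assumption 4.** The numbers of exchanges satisfy $\lambda_\infty<\infty$ and $D\lambda^{\ell_{\min}+1}\le1$.

Assumption 4 of [1] is stronger. It requires $\lambda_\infty<\infty$ and $\ell_{\min}=\lceil\log(\xi/(4D))/\log\lambda\rceil$ for some $\xi\in(0,1/2)$, which gives
$$4D\lambda^{\ell_{\min}}\le\xi<\tfrac12. \tag{6}$$

**Theorem 2** (Size of the step errors). *Let Assumptions 1–4 hold, and let all agents start at the same point. Then every step in (3) is well defined, and for all $i$ and $k$,*
$$\operatorname{diam}x^k\le\tfrac12\,CC_1C_2\sum_{t=0}^{k-1}\lambda^{\ell_t+1}, \tag{7}$$
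$$\|\hat d_i^k-d(x_i^k)\|<C_1D\lambda^{\ell_{\min}+1}. \tag{8}$$

*Proof:* See Appendix E.

Theorem 2 of [1], which takes the common starting point from its Lemma 4, asserts the bound $\kappa=4C_1D\lambda^{\ell_{\min}+1}$. It therefore follows from (8). Both disagreement bounds of [1, Lemma 4] follow from (7) and (6). In [1], the exponent $\ell_{\min}+1$ is reached through the inequality $\xi\le4D\lambda^{\ell_{\min}+1}$, which contradicts (6). Here that exponent comes directly from Lemma 1, so the value of $\kappa$ stated in [1] is valid.

Combining the two theorems gives the convergence of the algorithm.

**Corollary 1.** *Let Assumptions 1–4 hold, and let (4) hold with some $\kappa\ge C_1D\lambda^{\ell_{\min}+1}$. If all agents start at a point $x^0\in\mathbb X$ with $\|x^0-x^\star\|<\rho_{\max}$, then the GGN algorithm is well defined and (5) holds at every agent.*

## V. Application: A Two-Agent Example

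This section is not used in the proofs. It shows why Theorem 2 needs a common start, summability and property (1).

Take $\mathbb X=[-1,1]$, $g_1(x)=x-1$ and $g_2(x)=x+1$, so that $x^\star=0$ and $d(x)=x$. At every exchange, each agent gives weight $3/4$ to itself and $1/4$ to the other.

If $x_1^k=-x_2^k=u_k\in[0,1]$, the local systems are $(1,u_k-1)$ and $(1,1-u_k)$. Each exchange halves their second components, so $\hat d_1^k=-\hat d_2^k=-2^{-\ell_k}(1-u_k)$. The symmetry persists, and
$$1-u_k=(1-u_0)\prod_{t<k}(1-\alpha2^{-\ell_t}),\qquad |\hat d_1^k-d(x_1^k)|\ge u_k.$$

1) *Common start.* If $u_0=1$, the step error equals $1$ for every schedule of exchanges.

2) *Summability.* If $u_0=0$ and $\ell_k$ is constant, then $u_k\to1$, however large that constant is. Each agent leaves the global minimizer and converges to the minimizer of its own cost.

3) *The constant $\nu$.* The Lipschitz constants in [1, Corollary 1] come with the lower bounds $\nu_\delta\ge\omega(\epsilon_{\max}+\sigma_{\max})$ and $\nu_\Delta\ge2\omega\sigma_{\max}$. These bounds cannot replace (1). To see this, let $\nu$ be the larger of the two bounds, and note that every $\omega>0$ is admissible here. Take $u_0=0$ and $\ell_k=\ell_{\min}+\max\{k-K,0\}$. Choose $\ell_{\min}$ with $8CC_1C_2\lambda^{\ell_{\min}}<1/2$, then $K$ with $u_K>1/2$, and finally $\omega$ with $\nu\lambda_\infty C_1C_2=1$. Then $D=2CC_2$, and Assumption 4 of [1] holds with $\xi=4D\lambda^{\ell_{\min}}$. Yet the step error at update $K$ exceeds $1/2>4C_1D\lambda^{\ell_{\min}+1}$.

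## VI. Conclusions

The convergence of the GGN algorithm follows from three elementary estimates: gossip contracts diameters, the exact step obeys a quadratic error bound, and the solution of a system is Lipschitz near the exact normal equations. Using the last estimate twice within one induction proves the perturbation theorem of Li and Scaglione, with a smaller constant and a weaker requirement on the number of exchanges.

## Appendix A: Proof of Lemma 1

The average is preserved because the columns of each weight matrix sum to one. A row-stochastic matrix forms convex combinations, so it never increases the diameter.

Consider a block of $L_0$ consecutive exchanges. Let $\Phi_t$ be the product of its first $t$ weight matrices, with later factors on the left, and put
$$A_t=\{i:[\Phi_t]_{i1}\ge\eta^t\},\qquad A_0=\{1\}.$$
By Assumption 3, $A_{t+1}$ contains $A_t$ and every agent linked to $A_t$ at exchange $t+1$. By Assumption 2, the set thus gains an agent every $L$ exchanges until it contains all of them. Hence $A_{L_0}$ contains every agent, and
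$$\Phi_{L_0}=\eta^{L_0}\mathbf 1e_1^T+(1-\eta^{L_0})\Phi'$$
with $\Phi'$ row-stochastic. Here $\mathbf 1$ is the all-ones vector and $e_1$ is the first coordinate vector.

The first term gives the same value to every agent, so the block multiplies the diameter by at most $1-\eta^{L_0}=\lambda^{L_0}$. The first $\ell$ exchanges contain $\lfloor\ell/L_0\rfloor$ disjoint blocks, and $L_0\lfloor\ell/L_0\rfloor\ge\ell+1-L_0$. The total factor is therefore at most $\lambda^{\ell+1-L_0}=\lambda^{\ell+1}/(1-\eta^{L_0})$. ∎

## Appendix B: Proof of Lemma 2

Write $G=G(x)$ and $e=x-x^\star$. Since $\mathbb X$ is convex, the Taylor remainder
$$R=g(x^\star)-g(x)+Ge=\int_0^1[G(x)-G(x-te)]\,e\,dt$$
has norm at most $\omega\|e\|^2/2$. Using $G^T(x^\star)g(x^\star)=0$, we obtain
$$e-d(x)=(G^TG)^{-1}G^TR-(G^TG)^{-1}[G-G(x^\star)]^Tg(x^\star).$$
The claim follows from $\|(G^TG)^{-1}G^T\|\le1/\sigma_{\min}$, $\|(G^TG)^{-1}\|\le1/\sigma_{\min}^2$ and $\|G-G(x^\star)\|\le\omega\|e\|$. ∎

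## Appendix C: Proof of Theorem 1

Put $x=x_i^k$ and $r_k=\|x-x^\star\|$. Then
$$x-\alpha\hat d_i^k-x^\star=(1-\alpha)(x-x^\star)+\alpha\big(x-x^\star-d(x)\big)+\alpha\big(d(x)-\hat d_i^k\big).$$
The projection is non-expansive and fixes $x^\star$, so Lemma 2 and (4) give
$$r_{k+1}\le\psi(r_k),\qquad \psi(r)=T_1r^2+T_2r+\alpha\kappa.$$

The numbers $\rho_{\min}$ and $\rho_{\max}$ are the roots of $\psi(r)=r$. Their product is positive and $\rho_{\max}>r_0\ge0$, so $\rho_{\min}>0$. Their sum is $(1-T_2)/T_1$, so $\theta=T_2+T_1(r_0+\rho_{\min})>0$. Also $\theta<1$, because $r_0<\rho_{\max}$.

Subtracting $\rho_{\min}=\psi(\rho_{\min})$ from the recursion gives
$$r_{k+1}-\rho_{\min}\le\big[T_2+T_1(r_k+\rho_{\min})\big](r_k-\rho_{\min}),$$
where the bracket is positive. The bound (5) is clear for $k=0$. Assume it for $k$. If $r_k\le\rho_{\min}$, then $r_{k+1}\le\rho_{\min}$. Otherwise (5) forces $r_k\le r_0$, and the bracket is at most $\theta$. In both cases (5) holds for $k+1$. ∎

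## Appendix D: Proof of Lemma 3

Write $F(x)=(Q,q)$. Assumption 1 gives $\|Qv\|\ge\|v\|/C_2$ for all $v$, and $\|q\|\le\sigma_{\max}\epsilon_{\max}/I$. For $Z=(H,h)\in\mathcal B(x)$, it follows that $\|Hv\|\ge\|v\|/(2C_2)$. Thus $H$ is invertible, with
$$\|H^{-1}\|\le2C_2,\qquad \|S(Z)\|\le2C_2\Big(\frac{\sigma_{\max}\epsilon_{\max}}{I}+\frac1{2C_2}\Big)=C_1-1.$$
If $Z'=(H',h')$ also lies in $\mathcal B(x)$, then
$$S(Z)-S(Z')=H^{-1}\big[(h-h')-(H-H')S(Z')\big].$$
The norm of this vector is at most $2C_2\big(1+\|S(Z')\|\big)\|Z-Z'\|\le2C_1C_2\|Z-Z'\|$. ∎

## Appendix E: Proof of Theorem 2

We use induction on $k$. The common start gives (7) for $k=0$. Suppose that the iterates $x_j^k\in\mathbb X$ are defined and satisfy (7), and write $Z_j=Z_j^k(\ell_k)$.

Every local system has norm at most $b=\sigma_{\max}\max\{\sigma_{\max},\epsilon_{\max}\}$, so $\operatorname{diam}Z^k(0)\le2b$. Since $I\ge2$ and $1+\eta^{-L_0}\ge2$, we have $C\ge8b/(1-\eta^{L_0})$. Lemma 1 therefore gives
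$$\operatorname{diam}Z\le\tfrac14C\lambda^{\ell_k+1}. \tag{9}$$

Fix an agent $i$. Because gossip preserves the average, every $j$ satisfies
$$Z_j-F(x_i^k)=\frac1I\sum_{m=1}^I(Z_j-Z_m)+\frac1I\sum_{m=1}^I\big[F_m(x_m^k)-F_m(x_i^k)\big].$$
By (1), (7) and (9),
$$\begin{aligned}
\|Z_j-F(x_i^k)\|&\le\operatorname{diam}Z+\nu\operatorname{diam}x^k\\
&\le\frac C2\Big(\frac12+\nu\lambda_\infty C_1C_2\Big)\lambda^{\ell_{\min}+1}
<\frac{D\lambda^{\ell_{\min}+1}}{2C_2}.
\end{aligned}\tag{10}$$
By Assumption 4, all the $Z_j$ lie in $\mathcal B(x_i^k)$. Lemma 3 shows that all the steps $\hat d_j^k=S(Z_j)$ are defined.

We now use the Lipschitz bound of Lemma 3 twice. Applied to $Z_i$ and the center $F(x_i^k)$, together with (10), it gives
$$\|\hat d_i^k-d(x_i^k)\|<C_1D\lambda^{\ell_{\min}+1},$$
which is (8). Applied to $Z_i$ and $Z_j$, together with (9), it gives
$$\|\hat d_i^k-\hat d_j^k\|\le\tfrac12CC_1C_2\lambda^{\ell_k+1}.$$
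Since the projection is non-expansive and $\alpha\le1$,
$$\|x_i^{k+1}-x_j^{k+1}\|\le\operatorname{diam}x^k+\tfrac12CC_1C_2\lambda^{\ell_k+1}.$$
The agents $i$ and $j$ were arbitrary, so (7) holds for $k+1$. ∎
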